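# Area-Based Road Pricing with Many Connected Tolling Areas on Planar Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under area-based pricing, a traveler pays once for each tolling area visited. A link-based formulation of user equilibrium is known for one area, but its direct extension doubles in size with every additional area. This report treats any number of areas under two assumptions: the network is planar and each area is connected. Roads may be one-way, areas may overlap, and the nonnegative fees are arbitrary.

The main result is a polynomial-time algorithm that finds a path whose travel time plus toll is at most three times the minimum, or twice the minimum when the areas are disjoint. To our knowledge, a constant factor was previously known only for undirected networks. The algorithm rounds a natural covering relaxation, and we prove that the worst-case gap of this relaxation is exactly three.

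We also give a link-based convex program for the equilibrium problem. It is exact, and of linear size per origin-destination pair, when each origin shares a face of the network with its destination. For disjoint areas with bounded crossing times and speeds, it is exact with a size that is exponential only in the number of areas near the two ends of a trip.

## EXECUTIVE SUMMARY

For planar networks with connected tolling areas, this report provides:

- A link-based equilibrium problem, with sufficient conditions for it to be exact (Theorem 4.3 and Corollary 4.4).
- A factor-3 algorithm for generating paths between any origin and destination (Theorem 5.4), and a finite procedure that uses it to find an approximate equilibrium (Theorem 5.6).
- Examples showing that the underlying relaxation cannot give a smaller factor (Theorem 6.1).

## CHAPTER 1: INTRODUCTION

An area-based toll buys unlimited access to part of a road network. A traveler who leaves the area and returns does not pay again, so the toll is not a sum of link charges. Several such tolls can apply to one trip. In London, for example, the congestion charging zone lies inside an emission zone with its own daily charge. To evaluate a scheme with many zones, a planner must predict which zones travelers will pay for and which they will drive around.

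Gabriel and Bernstein (1997) study user equilibrium (UE) with nonadditive costs, and Maruyama and Sumalee (2007) treat area-based pricing with path flows. Lawphongpanich and Yin (2012) show that one area needs no path flows: it suffices to keep separate link flows for those who pay and those who do not. With $n$ areas, this construction needs $2^n$ copies of the network. Recent constrained shortest path algorithms (Ashvinkumar, 2026) do not remove the difficulty, because their running times are exponential in the number of resources.

Without travel times or one-way roads, finding a cheapest path is known as *minimum constraint removal* or *barrier resilience*. Kumar, Lai and Arora (2007) use Menger's theorem for the case of crossing a strip, and Bereg and Kirkpatrick (2009) give constant factors for unit disks. For arbitrary connected regions, the problem is at least as hard to approximate as vertex cover (Bandyapadhyay et al., 2020).

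The closest earlier result is that of Kumar, Lokshtanov, Saurabh and Suri (2021), who obtain a constant factor on undirected planar networks. They solve a covering relaxation, buy the regions with large fractional values, and round the rest using a decomposition theorem of Lee (2017). Their constant is inherited from that general theorem, which concerns undirected graphs.

This report keeps the relaxation and the first rounding step, and replaces the decomposition with a different argument. We show that, once the areas with large values are bought, the relaxed solution can accommodate a flow whose streamlines meet each remaining area only rarely (Lemma 5.3). This gives the factor 3, allows one-way roads, and is best possible for the relaxation. The same streamlines give the link-based equilibrium problem.

Three tools are classical. Face potentials for planar flows appear in Hassin (1981) and Khuller et al. (1993). Lemma 5.2 is a form of the loop theorem of Hopf (1937). Cutting a shortest periodic curve where it crosses its own translate goes back at least to Hedlund (1932).

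Chapters 2 and 3 describe the pricing scheme and the path-based UE conditions. Chapter 4 develops the link-based problem. Chapter 5 proves the main result, Chapter 6 gives worst-case examples, and Chapter 7 concludes.

## CHAPTER 2: AREA-BASED PRICING FUNCTIONS

Let $G=(N,E)$ be a connected loopless graph drawn in the plane without crossings. Each edge has two orientations, called *darts*. The set $\Omega$ of *links* consists of the darts open to traffic. An edge may carry two links, one, or none. Edges with no link can record that two nodes belong to one contiguous region.

A *tolling area* is a set $z\subseteq N$ whose induced subgraph $G[z]$ is connected. Let $Z$ be the family of areas and $\beta_z\ge0$ the fee for $z$, in units of time. Throughout,

$$\kappa=\begin{cases}1,&\text{if the areas are pairwise disjoint,}\\ 2,&\text{otherwise.}\end{cases}$$

Unless stated otherwise, a *path* is simple, directed, and made of links. Let $\delta_{ar}$ indicate whether path $r$ uses link $a$, and let $\eta_{zr}$ indicate whether it visits a node of $z$. Its toll is

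$$\tau_r=\sum_{z\in Z}\beta_z\eta_{zr}.$$

The per-mile part of a two-part tariff is additive and can be included in the link times.

Neither planarity nor connectedness can simply be dropped. Place groups of parallel roads in series, and assign the midpoint of each road to an area. Finding a cheapest path is then the hitting set problem, which has no constant-factor approximation unless P = NP (Raz and Safra, 1997). This network is planar, but its areas are disconnected. Adding edges with no links connects the areas, at the expense of planarity.

## CHAPTER 3: PATH-BASED USER EQUILIBRIUM CONDITIONS

Let $K$ be the set of origin-destination (OD) pairs, each with distinct ends and a nonempty set $P^k$ of paths. Path flows $f_r^k\ge0$ induce demands $d_k=\sum_r f_r^k$ and link flows $v_a=\sum_{k,r}\delta_{ar}f_r^k$.

Each travel time $s_a(v_a)$ is positive, continuous and nondecreasing. Each inverse demand function $D_k^{-1}$ is continuous, nonincreasing, and zero for large demands. The generalized cost of path $r$ is $c_r(\boldsymbol v)=\sum_a\delta_{ar}s_a(v_a)+\tau_r$.

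The pair $(\boldsymbol v,\boldsymbol d)$ is in *tolled UE* if it is induced by path flows satisfying

$$c_r(\boldsymbol v)=D_k^{-1}(d_k)\qquad\forall k\in K,\ r\in P^k:\ f_r^k>0,\tag{3.1}$$

$$c_r(\boldsymbol v)\ge D_k^{-1}(d_k)\qquad\forall k\in K,\ r\in P^k.\tag{3.2}$$

## CHAPTER 4: LINK-BASED USER EQUILIBRIUM CONDITIONS

Section 4.1 describes the flows and tolls of one OD pair by linear inequalities. Section 4.2 uses these inequalities to formulate the equilibrium problem.

### 4.1. Face Potentials

Fix an OD pair with origin $o$ and destination $t$. A *net flow* is a function on darts that changes sign when a dart is reversed and is conserved at all nodes other than $o$ and $t$. Its *value* is the net outflow at $o$.

Let $\mathcal F$ be the set of faces of $G$. For a function $\pi$ on $\mathcal F$, define

$$\partial\pi(e)=\pi(\text{left of }e)-\pi(\text{right of }e).$$

By planar duality, the net flows of value zero are exactly the functions $\partial\pi$. When the flow is integral, $\pi$ can be chosen integral.

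Let $Z^0$ be the set of *unavoidable* areas, those meeting every undirected $o$–$t$ path of $G$. It includes all areas containing $o$ or $t$. Fix an undirected $o$–$t$ path $R$, with unit net flow $\chi$. For each $z\notin Z^0$, fix an undirected $o$–$t$ path $R_z$ that avoids $z$, with unit net flow $\chi_z$, and an integral $g_z$ with $\partial g_z=\chi-\chi_z$. Because $\chi_z$ vanishes on darts with an end in $z$, for all $\sigma$ and $\pi$ we have

$$\sigma\chi+\partial\pi=\partial(\pi+\sigma g_z)\quad\text{on darts with an end in }z.\tag{4.1}$$

Let $\mathcal F_z$ be the set of faces incident with a node of $z$.

Consider a set $S\supseteq Z^0$ of areas paid for in advance. Define $X(S)$ as the cone of all $(\boldsymbol x,\boldsymbol y,\sigma)\ge0$ for which some $\pi$ and $\boldsymbol b$ satisfy

$$\sigma\chi(e)+\partial\pi(e)\le x_e\qquad\text{for every dart }e,\tag{4.2}$$

$$b_z\le\pi(F)+\sigma g_z(F)\le b_z+y_z\qquad\forall z\notin S,\ F\in\mathcal F_z,\tag{4.3}$$

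$$\sigma\le y_z\qquad\forall z\in S.\tag{4.4}$$

Here and below, $x_e=0$ when $e\notin\Omega$. In words, $\sigma$ is the number of travelers, $\boldsymbol x$ bounds their link flows, and $y_z$ bounds the number who pay for $z$. The system has $O(|E|+\sum_z|\mathcal F_z|)$ variables and constraints.

A path $r$ *wraps* an area $z\notin Z^0$ if the undirected graph $r\cup G[z]$ contains a cycle with $o$ on one side and $t$ on the other. Informally, the path leaves $z$, goes around one end of the trip, and re-enters $z$. Re-entering alone does not constitute wrapping.

**Lemma 4.1:** Let $r$ be a path whose unit net flow is $\chi+\partial\pi_r$, with $\pi_r$ integral, and let $z\notin Z^0$.

(a) If $r$ avoids $z$, then $\pi_r+g_z$ is constant on $\mathcal F_z$.

(b) If $r$ does not wrap $z$, then the values of $\pi_r+g_z$ on $\mathcal F_z$ differ by at most one.

Consequently, if $r$ meets every area in $S$ and wraps none outside $S$, then $(\boldsymbol\delta_r,\boldsymbol\eta_r,1)\in X(S)$.

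**Proof:** Let $W$ be a thin connected open neighborhood of $G[z]$ that contains no other node and meets only edges with an end in $z$. It meets every face in $\mathcal F_z$. Regard $\psi=\pi_r+g_z$ as a function on $W\setminus G$. By (4.1), $\psi$ increases by one when $r$ is crossed from right to left, and it does not change across other edges. If $r$ avoids $z$, there are no jumps, which proves (a).

Now suppose that $r$ meets $z$ without wrapping it. Both $o$ and $t$ have degree one in $r\cup G[z]$. If they were on different faces of this graph, a cycle in the boundary of one of those faces would separate them. Thus, an arc within a single face closes $r$ into a simple closed curve.

Shrink $W$ so that it misses this arc. The indicator function of the left side of the curve has the same jumps in $W$ as $\psi$, so the two differ by a constant. This proves (b). For the last statement, take $\pi=\pi_r$ in (4.2)–(4.4). □

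**Lemma 4.2:** For every $(\boldsymbol x,\boldsymbol y,\sigma)\in X(S)$, there are path flows $f_r\ge0$ with

$$\sum_r f_r=\sigma,\qquad\sum_r\delta_{ar}f_r\le x_a\ \ \forall a\in\Omega,\qquad\sum_r\eta_{zr}f_r\le y_z\ \ \forall z\in Z.$$

They use at most $|\mathcal F|+1$ paths and can be computed from $\pi$ in polynomial time.

**Proof:** The case $\sigma=0$ is trivial. Otherwise, let $\varphi=\chi+\partial\pi/\sigma$. For $\xi\in[0,1)$, define

$$\pi_\xi(F)=\lfloor\pi(F)/\sigma+\xi\rfloor,\qquad\varphi_\xi=\chi+\partial\pi_\xi.$$

Then $\varphi_\xi$ is an integral net flow of value one, so its positive darts contain a simple $o$–$t$ path $r_\xi$.

Each $\varphi_\xi(e)$ equals $\lfloor\varphi(e)\rfloor$ or $\lceil\varphi(e)\rceil$, and its mean for uniform $\xi$ is $\varphi(e)$. By (4.2), darts outside $\Omega$ have $\varphi(e)\le0$, so $r_\xi$ uses only links. Moreover,

$$\Pr(a\in r_\xi)\le\mathbb E\max\{\varphi_\xi(a),0\}=\max\{\varphi(a),0\}\le x_a/\sigma.$$

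If $r_\xi$ meets $z\notin S$, then (4.1) shows that $\pi_\xi+g_z=\lfloor(\pi+\sigma g_z)/\sigma+\xi\rfloor$ is not constant on $\mathcal F_z$. By (4.3), this requires that

$$\big(b_z/\sigma+\xi,\ (b_z+y_z)/\sigma+\xi\big]\ \text{ contain an integer.}\tag{4.5}$$

This event has probability at most $y_z/\sigma$. For $z\in S$, the same bound follows from (4.4).

Set $f_r=\sigma\Pr(r_\xi=r)$. The function $\pi_\xi$ changes at no more than $|\mathcal F|$ values of $\xi$, and one path can be chosen for each resulting interval. □

### 4.2. The Link-Based Equilibrium Problem

We now attach the index $k$ to the objects of Section 4.1. For each OD pair, choose a possibly empty set $Q_k\subseteq Z\setminus Z_k^0$, and let $\mathcal S_k=\{S:Z_k^0\subseteq S\subseteq Z_k^0\cup Q_k\}$. Consider the linearly constrained convex program

$$\begin{aligned}
LUE:\quad\min\quad&\sum_a\int_0^{v_a}s_a(\omega)d\omega-\sum_k\int_0^{d_k}D_k^{-1}(\omega)d\omega+\sum_{k}\sum_{S\in\mathcal S_k}\sum_z\beta_zy_z^{kS}\\
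\text{s.t.}\quad&\boldsymbol v=\sum_k\sum_{S\in\mathcal S_k}\boldsymbol x^{kS},\qquad d_k=\sum_{S\in\mathcal S_k}\sigma^{kS}\quad\forall k\in K,\\
&(\boldsymbol x^{kS},\boldsymbol y^{kS},\sigma^{kS})\in X^k(S)\quad\forall k\in K,\ S\in\mathcal S_k.
\end{aligned}$$

It has $2^{|Q_k|}$ copies of (4.2)–(4.4) for OD pair $k$. Neither the program nor its Karush-Kuhn-Tucker conditions contain path flows.

**Theorem 4.3:** Suppose that, under the times $\boldsymbol s(\boldsymbol v)$, every cheapest path of each OD pair $k$ wraps only areas in $Q_k$. Then $(\boldsymbol v,\boldsymbol d)$ is in tolled UE if and only if it is part of an optimal solution to LUE.

**Proof:** Define

$$L_k(\boldsymbol x,\boldsymbol y,\sigma)=\sum_as_a(v_a)x_a+\sum_z\beta_zy_z-D_k^{-1}(d_k)\sigma.$$

LUE minimizes a differentiable convex function over a product of cones. Hence, a feasible solution is optimal exactly when each $L_k$ is nonnegative on every $X^k(S)$ and vanishes at the corresponding component of the solution.

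For a cheapest path $r\in P^k$, let $S(r)$ consist of $Z_k^0$ and the areas of $Q_k$ that $r$ meets. By Lemma 4.1, $(\boldsymbol\delta_r,\boldsymbol\eta_r,1)\in X^k(S(r))$. The value of $L_k$ at this point is $c_r(\boldsymbol v)-D_k^{-1}(d_k)$.

Assume that the solution is optimal. Then this value is nonnegative, which gives (3.2). Apply Lemma 4.2 to one component $(\boldsymbol x,\boldsymbol y,\sigma)$ of the solution to obtain

$$D_k^{-1}(d_k)\sigma\le\sum_rf_rc_r(\boldsymbol v)\le\sum_as_a(v_a)x_a+\sum_z\beta_zy_z=D_k^{-1}(d_k)\sigma.$$

Both inequalities are therefore equalities. The first gives (3.1). Since travel times are positive, the second shows that $\boldsymbol f$ induces exactly the link flows $\boldsymbol x$. Adding the path flows of all components gives a tolled UE that induces $(\boldsymbol v,\boldsymbol d)$.

Conversely, take equilibrium path flows. Every utilized path is a cheapest one, so we may place $f_r^k(\boldsymbol\delta_r,\boldsymbol\eta_r,1)$ in component $(k,S(r))$. This gives a feasible solution, and $L_k$ vanishes at its components by (3.1). By Lemma 4.2 and (3.2), $L_k$ is nonnegative on every cone. Thus, the solution is optimal. □

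**Corollary 4.4:** The hypothesis of Theorem 4.3 holds for OD pair $k$ in each of the following cases.

(a) Its origin and destination lie on a common face of $G$, and $Q_k=\emptyset$.

(b) The areas are disjoint, each link's travel time is at least its length in the drawing, and any node of an area $z$ can reach any other within $z$ in time at most $\Delta_z$. The set $Q_k$ contains every $z\notin Z_k^0$ that has a node within Euclidean distance $\Delta_z$ of the origin or destination.

**Proof:** In case (a), no cycle of $G$ separates $o$ from $t$.

In case (b), suppose that a cheapest path $r$ wraps $z$. Close each portion of $r$ between consecutive visits to $z$ with a fastest path inside $z$ that has the same first and last nodes. Every cycle of $r\cup G[z]$ is a sum modulo 2 of these closed curves and of cycles in $G[z]$. Whether a cycle separates $o$ from $t$ is a crossing parity, which is additive modulo 2. No cycle in $G[z]$ separates them, because $z\notin Z^0$. Hence, one of the closed portions does.

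That portion takes time at most $\Delta_z$. Otherwise, replacing it with the path inside $z$ and deleting any cycles would save time without meeting a new area. The separating curve thus has length at most $2\Delta_z$. It lies, together with its interior, within distance $\Delta_z$ of a node of $z$. Its interior contains $o$ or $t$, so $z\in Q_k$. □

Case (a) includes through traffic entering and leaving at the outer boundary of a network. For such traffic, one copy of the network handles any number of overlapping areas. In case (b), the condition on lengths is a speed limit in suitable units.

## CHAPTER 5: FINDING AN APPROXIMATE EQUILIBRIUM USING PATH FLOWS

This chapter makes no assumption about wrapping or about the positions of origins and destinations. Sections 5.1 and 5.2 fix one OD pair and constant link times $s_a\ge0$.

### 5.1. A Relaxation of the Path-Generating Problem

A *barrier* is a pair $(A,Y)$, with $A\subseteq\Omega$ and $Y\subseteq Z$, such that every $o$–$t$ path uses a link in $A$ or meets an area in $Y$. The incidence vectors of every path satisfy

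$$\boldsymbol x,\boldsymbol y\ge0,\qquad\sum_{a\in A}x_a+\sum_{z\in Y}y_z\ge1\quad\text{for every barrier }(A,Y).\tag{5.1}$$

Given $(\boldsymbol x,\boldsymbol y)$, form a directed graph $B$ whose nodes are the faces of $G$. It has two kinds of arcs:

- For each dart $e$, a *road arc* from the face on its right to the face on its left, with length $x_e$ and gain $\chi(e)$.
- For each $z\notin Z^0$ and $F,F'\in\mathcal F_z$, an *area arc* from $F$ to $F'$, with length $y_z$ and gain $g_z(F')-g_z(F)$.

After $\boldsymbol b$ is eliminated, (4.2) and (4.3) state that

$$\sigma\,\mathrm{gain}(\alpha)+\pi(\mathrm{head}\,\alpha)-\pi(\mathrm{tail}\,\alpha)\le\mathrm{length}(\alpha)\tag{5.2}$$

for all road arcs and all arcs of areas outside $S$. These are difference constraints. They have a solution $\pi$ exactly when every closed walk on these arcs has length at least $\sigma$ times its gain.

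**Lemma 5.1:** A nonnegative $(\boldsymbol x,\boldsymbol y)$ satisfies (5.1) if and only if $y_z\ge1$ on $Z^0$ and every closed walk of positive gain in $B$ has length at least one. A nonnegative rational linear objective can be minimized over (5.1) in polynomial time.

**Proof:** Each area in $Z^0$ is a barrier by itself. Now take a closed walk, and suppose that a path $r$ avoids all its links and areas. By Lemma 4.1(a), the left side of (5.2), with $\sigma=1$ and $\pi=\pi_r$, is nonpositive on every arc of the walk. Summing shows that the gain is nonpositive. Thus, the links and areas of a walk of positive gain form a barrier, which proves necessity.

For sufficiency, let $(A,Y)$ be a barrier with $Y\cap Z^0=\emptyset$. Keep only the road arcs of darts in $A$ or outside $\Omega$, and the arcs of areas in $Y$.

Suppose that no closed walk of positive gain remains. Then some $\pi$ makes the left side of (5.2), with $\sigma=1$, nonpositive on the retained arcs. Consequently, $X(Z\setminus Y)$ contains a point with $\sigma=1$ that is zero on $A$ and $Y$ and sufficiently large in its other coordinates. Lemma 4.2 then gives a path avoiding the barrier, a contradiction.

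Among the remaining closed walks of positive gain, choose one with the fewest arcs. It repeats no face. It also repeats no area: exchanging the heads of two arcs of one area splits it into two smaller closed walks with the same total gain. Its length is therefore at most $\sum_Ax_a+\sum_Yy_z$, and (5.1) follows.

Gains are integers of absolute value at most $2|\mathcal F|$. A shortest closed walk of positive gain can thus be found by dynamic programming over the initial face, the current face, the gain, and the number of arcs, which need not exceed $|\mathcal F|$. This separates (5.1) in polynomial time. The ellipsoid method then optimizes over it in polynomial time (Grötschel et al., 1981). □

### 5.2. Solving the Path-Generating Problem

Lemma 5.1 gives the same lower bound for walks of every positive gain. To apply Lemma 4.2, we need a bound proportional to the gain. Planarity supplies one.

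Add a point at infinity to the plane and remove $o$ and $t$. The result is a cylinder, which we identify with $(\mathbb R/\mathbb Z)\times\mathbb R$. Orient it so that the winding number of a closed curve is its signed number of right-to-left crossings of $R$.

**Lemma 5.2:** A closed curve on the cylinder with winding number $w\ge1$ has a consecutive portion, in cyclic order, that is itself closed and has winding number one.

**Proof:** Lift the curve to $\mathbb R^2$, starting at a lowest point $p$ and ending at $p+(w,0)$. Split the lift at a highest point $q$ into a first part $\gamma_1$ and a second part $\gamma_2$.

The curves $\gamma_1+(1,0)$ and $\gamma_2$ stay in the horizontal strip between $p$ and $q$. On the bottom, their endpoints are $p+(1,0)$ and $p+(w,0)$, respectively. On the top, they are $q+(1,0)$ and $q$. The order is reversed, so the curves meet. (If the strip is a line, this follows from the intermediate value theorem.) Thus, some point of $\gamma_2$ is the translate by $(1,0)$ of a point of $\gamma_1$. The portion between these points is the required one. □

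**Lemma 5.3:** Let $(\boldsymbol x,\boldsymbol y)$ satisfy (5.1), let $0<\theta<1/\kappa$, and set $S=\{z:y_z>\theta\}$. Then (4.2) and (4.3) have a solution with $\sigma=1-\kappa\theta$.

**Proof:** Note that $S\supseteq Z^0$. Delete the arcs of areas in $S$ from $B$. Cycles of positive gain remain, because the road arcs of the darts leaving $o$ form a closed walk of gain one. Among these cycles, let $C$ minimize the ratio of length to gain, and call this ratio $\sigma^*$. Then (5.2) is solvable for every $\sigma\in[0,\sigma^*]$, so it suffices to show that $\sigma^*\ge1-\kappa\theta$.

Fix a solution $\pi$ of (5.2) for $\sigma^*$. The *slack* of an arc is the right side of (5.2) minus its left side. Slacks are nonnegative, and every closed walk satisfies

$$\text{length}=\sigma^*\cdot\text{gain}+\text{total slack}.\tag{5.3}$$

In particular, all arcs of $C$ have zero slack. We construct a closed walk with gain one and total slack at most $\kappa\theta$.

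*Drawing the cycle.* Choose a base point inside each face. Draw a road arc as a curve between base points that crosses its dart once, from right to left, and otherwise avoids $G$. Draw an arc of area $z$ from $F$ to $F'$ by going through $F$ to a node of $z$, along $G[z]$, and then through $F'$. This is possible because $G[z]$ is connected.

The signed number of crossings of $R$ by each drawing equals the gain of its arc. This is immediate for a road arc. For area arcs, consider more generally any curve between the base points of $F,F'\in\mathcal F_z$ that meets $G$ only in $G[z]$, perturbed slightly if necessary. It does not cross $R_z$. Its signed crossing number with $\chi-\chi_z=\partial g_z$ telescopes to $g_z(F')-g_z(F)$, as required.

Hence, the drawing of $C$ has positive winding number. By Lemma 5.2, a consecutive portion of it begins and ends at a point $p$ and has winding number one.

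*Completing the portion to a walk.* Choose a face $F$ whose closure contains $p$, and a connector from $p$ through $F$ to its base point. Attach this connector at both ends of the portion. The winding number remains one. The resulting curve consists of complete arcs of $C$ and at most two end pieces.

An end piece of a road arc either crosses the same dart and represents the original arc, or crosses no edge and can be discarded. It contributes no slack.

Consider an end piece of an arc from $F_1$ to $F_2$ belonging to area $z$. The point $p$ is in $F_1$, in $F_2$, or on $G[z]$, so $F\in\mathcal F_z$. By the preceding crossing count, the piece represents the arc of $z$ from $F_1$ to $F$ or the one from $F$ to $F_2$.

Let $\psi=\pi+\sigma^*g_z$. Its values on $\mathcal F_z$ differ by at most $y_z$. Since the original arc has zero slack, $\psi(F_2)-\psi(F_1)=y_z$. Therefore,

$$\psi(F_1)\le\psi(F)\le\psi(F_2),$$

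and either new arc has slack at most $y_z\le\theta$.

If the whole portion lies within a single arc, that arc cannot be an area arc, since the gain would be $g_z(F)-g_z(F)=0$. The portion then represents one road arc of $C$, with zero slack. In every case, we obtain a closed walk with gain one and total slack at most $2\theta$.

*Disjoint areas.* When $\kappa=1$, the slack could exceed $\theta$ only if both end pieces came from area arcs. If they belong to the same area, merge the last and first pieces into one arc of that area. This preserves the gain. The new arc runs from a minimum of $\psi$ to a maximum, so it has zero slack.

If they belong to different areas, then $p\notin G$, because the two induced subgraphs are disjoint. Thus, $F$ is the head or tail of each original arc. Each piece is either the original arc or an arc from $F$ to itself, which has gain zero and can be discarded. No slack remains.

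Lemma 5.1 and (5.3) now give $1\le\sigma^*+\kappa\theta$. □

**Theorem 5.4:** Consider a planar network with connected areas, nonnegative rational times and fees, and a rational $\theta\in(0,1/(\kappa+1)]$. A deterministic polynomial-time algorithm finds an $o$–$t$ path $\hat r$ such that, for every $o$–$t$ path $r$,

$$\sum_a\delta_{a\hat r}s_a+\tau_{\hat r}\ \le\ \frac1{1-\kappa\theta}\sum_a\delta_{ar}s_a+\frac{\tau_r}{\theta}.\tag{5.4}$$

For $\theta=1/(\kappa+1)$, the cost of $\hat r$ is at most $\kappa+1$ times the minimum of $\sum_as_ax_a+\sum_z\beta_zy_z$ over (5.1). In particular, it is at most three times the cheapest path cost, and at most twice that cost when the areas are disjoint.

**Proof:** Put $\sigma=1-\kappa\theta$, so that $\sigma\ge\theta$. Using Lemma 5.1, find $(\boldsymbol x,\boldsymbol y)$ minimizing

$$\frac1\sigma\sum_as_ax_a+\frac1\theta\sum_z\beta_zy_z\tag{5.5}$$

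over (5.1). The minimum is at most the right side of (5.4).

Let $S=\{z:y_z>\theta\}$. By Lemma 5.3, the difference constraints (5.2) have a solution, which a shortest path algorithm finds. Apply Lemma 4.2 with $y_z$ replaced by $\sigma$ for $z\in S$, and divide the resulting flows by $\sigma$.

This gives a probability distribution on at most $|\mathcal F|+1$ paths. It uses link $a$ with probability at most $x_a/\sigma$. It meets $z\notin S$ with probability at most $y_z/\sigma\le y_z/\theta$, and $z\in S$ with probability at most $1<y_z/\theta$. Its expected cost is therefore at most (5.5). Return its cheapest path. For the final assertions, note that $\sigma=\theta$ when $\theta=1/(\kappa+1)$. □

A small $\theta$ is useful when travel times dominate tolls, because the factor on time then approaches one. Lemma 5.3 also yields a version of Menger's theorem for areas, with only an additive loss.

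**Corollary 5.5:** If every barrier without links contains at least $h$ areas, for an integer $h>\kappa$, then there are $h-\kappa$ paths, not necessarily distinct, no two of which meet the same area.

**Proof:** The point $\boldsymbol x\equiv1$, $\boldsymbol y\equiv1/h$ satisfies (5.1). Apply Lemma 5.3 with $\theta=1/h$. Then $S=\emptyset$ and $y_z/\sigma=1/(h-\kappa)$. Take the paths $r_\xi$ of Lemma 4.2 for $\xi=j/(h-\kappa)$, $0\le j<h-\kappa$. For each area, their intervals in (4.5) partition a half-open unit interval. Only one of them contains an integer. □

### 5.3. Simplicial Decomposition

The following procedure is the simplicial decomposition used by Lawphongpanich and Yin (2012), with Theorem 5.4 in place of an integer program.

**Step 1:** Set $(\boldsymbol v,\boldsymbol d)=(0,0)$ and $\Pi^k=\emptyset$ for all $k$.

**Step 2:** For each $k$, find a path $\hat r^k$ by Theorem 5.4 under the times $\boldsymbol s(\boldsymbol v)$.

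**Step 3:** Add $\hat r^k$ to $\Pi^k$ whenever its cost is below $D_k^{-1}(d_k)$. Stop if no path is added.

**Step 4:** Over nonnegative flows on the paths in the sets $\Pi^k$, minimize

$$\sum_a\int_0^{v_a}s_a(\omega)d\omega-\sum_k\int_0^{d_k}D_k^{-1}(\omega)d\omega+\sum_{k,r}\tau_rf_r^k,$$

and return to Step 2.

**Theorem 5.6:** If Step 4 is solved exactly, the procedure stops after finitely many iterations. Its final flows satisfy (3.1) and

$$\frac1{1-\kappa\theta}\sum_a\delta_{ar}s_a(v_a)+\frac{\tau_r}\theta\ge D_k^{-1}(d_k)\qquad\forall k\in K,\ r\in P^k.$$

**Proof:** The problem in Step 4 has a solution, because times are positive and inverse demands eventually vanish. Its optimality conditions are (3.1) and (3.2) restricted to the sets $\Pi^k$. Thus, every path added in Step 3 is new, and there are finitely many paths. At termination, the cost of $\hat r^k$ is at least $D_k^{-1}(d_k)$. Combining this with (5.4) proves the inequality. □

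## CHAPTER 6: WORST-CASE EXAMPLES

Both examples below have unit fees and zero travel times. Sufficiently small positive times lead to the same conclusions.

We describe areas as connected polygonal sets on the cylinder obtained by identifying the two sides of $[0,1]\times\mathbb R$. The identified line is the *seam*. Adding $o$ and $t$ at the two ends gives a sphere.

To obtain a network, triangulate the sphere so that $o$ and $t$ are vertices and each polygonal set is a subcomplex. Let $G$ be the graph of the barycentric subdivision, with all edges two-way, and let each area consist of the nodes on the corresponding set.

The complement of any union of the sets deformation retracts onto the subcomplex spanned by the remaining nodes. Hence, a family of areas is a barrier exactly when its union separates $o$ from $t$. This happens exactly when the union contains a closed curve of nonzero winding number.

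**Theorem 6.1:** For each integer $H\ge2$, there is a two-way planar network with $n=H3^{H-1}$ connected areas in which the minimum of $\sum_zy_z$ over (5.1) is at most $n/3$, while every path pays at least

$$\big(1-O(\log H/H)\big)\,n.$$

Together with Theorem 5.4, this shows that the supremum of the ratio between the cheapest path cost and the value of the relaxation is exactly three.

**Proof:** Order the words of length $H$ over the alphabet $\{0,1,2\}$ lexicographically, and assign consecutive half-open unit intervals $J(p)$ to them. For a shorter word $\nu$, let $J(\nu)$ be the union of the intervals of its extensions.

There is one area for each pair $(\nu,p)$ in which $p$ has length $H$ and begins with $\nu0$. Each occurrence of 0 in a word gives one pair, so there are $H3^{H-1}$ areas.

Write $(\nu,p)\to(\nu',p')$ if $\nu'$ is a proper prefix of $\nu$ and $p'$ begins with $\nu2$. In this case, $\nu$ begins with $\nu'0$.

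Associate with $(\nu,p)$ the trapezoid with left side $\{0\}\times J(p)$ and right side $\{1\}\times J(\nu2)$. The area is a star of straight segments from an interior point of this trapezoid to the following leaves:

- For every relation $(\nu,p)\to(\nu',p')$, choose a height in $J(p')\subseteq J(\nu2)$. Give the first area a right leaf and the second a left leaf at this height.
- Give every area one additional leaf on each side of its trapezoid.

All chosen heights are distinct, apart from the intended coincidence for each relation.

*No two areas form a barrier.* If two areas are unrelated, their union does not cross the seam. If $(\nu,p)\to(\nu',p')$, then $J(p)$ lies below $J(p')$ and $J(\nu2)$ lies below $J(\nu'2)$. The trapezoids are thus disjoint in the strip. On the cylinder, the two stars share only one point, and their union is a tree. In neither case is there a curve of nonzero winding number. Hence, $\boldsymbol x\equiv1$, $\boldsymbol y\equiv1/3$ satisfies (5.1).

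*Certain triples form barriers.* Suppose that $(\nu,p)\to(\nu',p')$, and let $(\nu'',p'')$ be an area such that $\nu'$ begins with $\nu''1$. Each of the first two stars joins the two sides of the strip at heights in $J(\nu''1)$. The third joins a lower point on the left to a higher point on the right, so it crosses both inside the strip. The first two also meet across the seam. The three therefore contain a closed curve crossing the seam exactly once.

*A path avoids few areas.* Fix a path. Call a word $\nu$ *active* if the path avoids some area $(\nu,p)$. For a word $p'$ of length $H$, call a letter *marked* if the prefix before it is active.

Each avoided area $(\nu',p')$ corresponds to a different marked 0 in $p'$. This letter cannot have both a marked 1 before it and a marked 2 after it. Otherwise, avoided areas at those two active prefixes would complete a barrier of the preceding form. Hence, the number of avoided areas with second component $p'$ is at most the number of marked letters before the first marked 1, plus the number after the last marked 2. If the specified letter does not occur, the corresponding count includes all marked letters.

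Choose $p'$ uniformly at random. Whether a letter is marked depends only on earlier letters. The sequence of marked letters, padded to length $H$ with fresh uniform letters, is therefore independent and uniform. Its longest run omitting a specified letter has expected length at most

$$\sum_{j\ge1}\min\{1,H(2/3)^j\}=O(\log H).$$

Each of the two counts is bounded by such a run. Summing over the $3^H$ choices of $p'$, the path avoids $O(3^H\log H)=O(n\log H/H)$ areas. □

The next bound is known (Bandyapadhyay et al., 2020). We include a short proof in the present model.

**Theorem 6.2:** With overlapping connected areas on a planar network, finding a cheapest path is NP-hard. Under the Unique Games Conjecture, so is approximating its cost within any constant factor below two.

**Proof:** Given a graph without isolated vertices, create one star for each vertex, all centered at $(1/2,0)$. For each edge, choose a new height, give one endpoint's star a left leaf there, and give the other a right leaf. The resulting network has polynomial size.

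A family of stars is a barrier exactly when it contains both endpoints of an edge. Thus, the minimum toll equals the size of a minimum vertex cover. That problem is NP-hard, and under the conjecture it is NP-hard to approximate within any constant below two (Khot and Regev, 2008). □

## CHAPTER 7: CONCLUSIONS

On a planar network with connected tolling areas, face potentials can replace the record of which fees a traveler has paid. Extra copies of the network are needed only for areas that a cheapest path wraps. This gives exact link-based equilibrium conditions in the cases of Corollary 4.4.

Without any restriction on wrapping, paths within a factor of three of the cheapest can be generated in polynomial time, or within a factor of two for disjoint areas. The factor three is the exact worst-case gap of the covering relaxation.

This report leaves three questions open. For overlapping areas, the best polynomial-time factor lies between two and three under the Unique Games Conjecture, and improving on three requires a stronger lower bound than (5.1). For disjoint areas and arbitrary OD pairs, we do not determine the complexity of finding an exact cheapest path. Finally, we prove no polynomial bound on the number of iterations in Section 5.3.

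## REFERENCES

Ashvinkumar, V. (2026) "A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs." arXiv:2610.18337.

Bandyapadhyay, S., Kumar, N., Suri, S., Varadarajan, K. (2020) "Improved approximation bounds for the minimum constraint removal problem." *Computational Geometry*, 90.

Bereg, S., Kirkpatrick, D. (2009) "Approximating barrier resilience in wireless sensor networks." *Proceedings of ALGOSENSORS*.

Gabriel, S.A., Bernstein, D. (1997) "The traffic equilibrium problem with nonadditive path costs." *Transportation Science*, 31, 337–348.

Grötschel, M., Lovász, L., Schrijver, A. (1981) "The ellipsoid method and its consequences in combinatorial optimization." *Combinatorica*, 1, 169–197.

Hassin, R. (1981) "Maximum flow in (s,t) planar networks." *Information Processing Letters*, 13, 107.

Hedlund, G.A. (1932) "Geodesics on a two-dimensional Riemannian manifold with periodic coefficients." *Annals of Mathematics*, 33, 719–739.

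Hopf, H. (1937) "Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege." *Commentarii Mathematici Helvetici*, 9, 303–319.

Khot, S., Regev, O. (2008) "Vertex cover might be hard to approximate to within 2 − ε." *Journal of Computer and System Sciences*, 74, 335–349.

Khuller, S., Naor, J., Klein, P. (1993) "The lattice structure of flow in planar graphs." *SIAM Journal on Discrete Mathematics*, 6, 477–490.

Kumar, N., Lokshtanov, D., Saurabh, S., Suri, S. (2021) "A constant factor approximation for navigating through connected obstacles in the plane." *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Kumar, S., Lai, T.H., Arora, A. (2007) "Barrier coverage with wireless sensors." *Wireless Networks*, 13, 817–834.

Lawphongpanich, S., Yin, Y. (2012) *Nonlinear Road Pricing for Congestion and the Environment*. Final Report, Project 2010-16, Center for Multimodal Solutions for Congestion Mitigation, University of Florida.

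Lee, J.R. (2017) "Separators in region intersection graphs." *Proceedings of Innovations in Theoretical Computer Science*.

Maruyama, T., Sumalee, A. (2007) "Efficiency and equity comparison of cordon- and area-based road pricing schemes using a trip-chain equilibrium model." *Transportation Research Part A*, 41, 655–671.

Raz, R., Safra, S. (1997) "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP." *Proceedings of the ACM Symposium on Theory of Computing*.
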